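# Equilibria and Sparse Planning in Partially Observable Stochastic Games with Noiseless Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle trees can approximate partially observable stochastic games (POSGs) with continuous states, but their guarantees need finite observation sets. Exact continuous measurements, such as ranges and bearings, fall outside this theory. Their joint distribution is often singular, so even the classical existence theorem for equilibria does not apply. We show that these difficulties are exceptional. For any number of players and almost every choice of smooth sensors with fewer outputs than the state has coordinates, every finite-horizon general-sum game with finite actions and transition densities has an exact Nash equilibrium. Particle trees with binned observations also converge in exploitability. For analytic scalar sensors we obtain a complete answer: binning is sound for all games exactly when the readings satisfy no additive identity. The main tool is a weak continuity theorem for products of arbitrarily many functions of the readings.

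## 1 Introduction

This paper studies equilibrium planning for agents that measure a physical state exactly but incompletely. Consider three stations that each measure their range to a target in the plane. No station knows the target's position, yet the three readings always lie on a surface. There is no observation likelihood with which to weight particles, and to our knowledge no earlier theorem guarantees that such a game has an equilibrium.

Becker and Sunberg [1] introduced the conditional distribution information set tree (CDIT) to bring particle methods to POSGs. Their guarantee is independent of the size of the state space but requires finitely many observations. The natural remedy is to round each reading into bins. This can fail at every resolution, because an opponent may profit from the digits that rounding discards. Our main result is that it almost never fails.

> **Main result.** Take any number of smooth sensors, each with fewer outputs than the state has coordinates. Add an arbitrarily small random smooth calibration error, drawn once and known to all players. With probability one, every game in the class of Section 2.1 that uses these sensors has an exact Nash equilibrium, and binned particle CDITs are asymptotically sound for it.

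The perturbed sensors are still noiseless, and their joint distribution remains singular whenever their total dimension exceeds that of the state.

The contributions are organized as follows. Section 2 gives background, and Section 3 defines binned CDITs. Section 4 shows that their soundness is equivalent to a property of the sensors alone, called decoupling, which also implies that equilibria exist. Section 5 proves a geometric criterion for decoupling, shows that almost all sensors satisfy it, and characterizes the analytic scalar case. Section 6 treats ranges and bearings.

## 2 Background

### 2.1 POSGs with noiseless sensors

There are $n\ge2$ players, finite action sets, a finite horizon $D$, and bounded Borel rewards. The state space $\mathcal S\subset\mathbb R^d$ is bounded and open. The initial distribution and the transitions $\mathcal T(\cdot\mid s,a)$ have Borel densities.

Before acting at time $t$, player $i$ observes $z_i(s_t)$. The sensor $z_i:\mathcal S\to\mathbb R^{m_i}$ is bounded and smooth, and its derivative has rank $m_i\ge1$ almost everywhere. Noise in some channels can be modeled with additional state coordinates.

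Policies are Borel maps from private histories to action distributions. Let $U^i$ be player $i$'s expected discounted return, and let $V$ bound the absolute value of every return. We use

$$\mathrm{NashConv}(\pi)=\sum_i\Big[\sup_{\pi'}U^i(\pi',\pi^{-i})-U^i(\pi)\Big].$$

A policy can be described by its *plan* $q^i_t(a^i_{0:t},o^i_{0:t})$, the product of its action probabilities. Plans are characterized by $q^i_t\ge0$, $\sum_{a^i_t}q^i_t=q^i_{t-1}$ and $q^i_{-1}=1$. They form a convex subset of a product of $L^\infty$ spaces that is compact and metrizable under weak-* convergence, written $\rightharpoonup$. In these terms,

$$U^i(q)=\sum_{a_{0:D}}\int\rho^i_a(s_{0:D})\prod_jq^j_D\big(a^j_{0:D},z_j(s_0),\dots,z_j(s_D)\big)\,ds_{0:D},\tag{1}$$

where $\rho^i_a\in L^1$ is the trajectory density multiplied by the return.

### 2.2 Limitations of sampling approaches

Particle guarantees for POMDPs with continuous observations assume bounded likelihood ratios [2]. The CDIT guarantee uses a union bound over finitely many pure policies [1]. Discretization results for Bayesian games assume continuous type densities [3]. None of these covers singular observations.

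### 2.3 Limitations of existence theory

Milgrom and Weber [4] and Balder [5] prove existence when the joint law of the signals is absolutely continuous with respect to the product of its marginals. In our model this fails whenever $\sum_i m_i>d$. Without it, measurable equilibria can fail to exist [6], even approximately [7]. Positive results are known for atomic beliefs with a smooth common knowledge relation [8] and for nested information [9]. Typical smooth sensors have neither structure.

### 2.4 Weak continuity of products

Equation (1) leads to a question in analysis: when is $\prod_i f_i\circ z_i$ weakly continuous in the bounded functions $f_i$? Joly, Métivier and Rauch [10] treated three factors in the plane and identified resonance as the obstruction. Christ obtained quantitative bounds for three factors [11], and for four in the plane under auxiliary hypotheses [12]. Arbitrarily many factors can be handled for special polynomial patterns [13].

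### 2.5 Summary of improvements

We prove weak continuity for any number of factors in any dimension, both for almost all smooth sensors and for all analytic scalar sensors without an additive identity. We know of no earlier result of either kind.

Several ingredients are borrowed. The passage from continuity to existence follows [4, 5]. The reduction of oscillation to a resonance equation follows [10–12]. Lemma 2 is a form of velocity averaging [14], Lemma 3 uses semiclassical measures [15], and Lemma 4 is a version, for convergence in measure, of the Vitushkin–Henkin theorem on superpositions [16]. The main new step is an induction in which weak continuity for $n-1$ sensors determines the local spectrum seen by the $n$th.

## 3 Binned conditional distribution information set trees

Partition player $i$'s observation space into cubes of side $\delta_i\le\delta$. A *binned policy* depends on the player's readings only through their cubes. Let $\Sigma$ be the finite set of pure binned joint policies.

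Draw $C$ independent scenarios, as in [17]. Each is a simulator seed that determines a state trajectory for every sequence of joint actions. Place each particle in the node given by its joint actions and bins, and group nodes into information sets as in [1]. Averaging returns over scenarios gives utilities $\hat U^i$ for all binned policies.

Define the *binning gap*

$$\omega(\delta)=\sup\Big[\sup_{\pi'}U^i(\pi',\pi^{-i})-\max_{\pi'\text{ binned}}U^i(\pi',\pi^{-i})\Big].$$

The outer supremum is over players, bin widths at most $\delta$, and binned $\pi$.

**Lemma 1.** If $C\ge2V^2\epsilon^{-2}\log(2n|\Sigma|/p)$, then with probability at least $1-p$ every binned $\pi$ satisfies

$$\mathrm{NashConv}(\pi)\le\mathrm{NashConv}_{\hat U}(\pi)+2n\epsilon+n\,\omega(\delta).$$

*Proof.* Hoeffding's inequality and a union bound give $|\hat U^i-U^i|\le\epsilon$ on $\Sigma$, and hence on its mixtures. As in [1], each incentive to make a binned deviation changes by at most $2\epsilon$. Unrestricted deviations add at most $\omega(\delta)$. ∎

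The difficulty is that $\omega(\delta)$ need not vanish. Consider a one-step game with $s$ uniform on the unit square and sensors $s_1$, $s_2$ and $s_1+s_2$. Use a common grid with $1/\delta$ an integer. Players 1 and 2 are indifferent and play $\pm1$ according to the parity of their bins. Player 3 earns $a^1a^2a^3$, so he must guess whether adding the two remainders produced a carry. His bin allows a payoff of only $\delta$. Given his exact normalized remainder $f$, the probability of no carry is $f$, which allows a payoff of $\int_0^1|2f-1|\,df=1/2$.

## 4 Equilibria and binning for decoupling sensors

**Definition 1.** The sensors *decouple* if, whenever $f_i^k\rightharpoonup f_i$ in $L^\infty(\mathbb R^{m_i})$ for every $i$,

$$\prod_if_i^k\circ z_i\rightharpoonup\prod_if_i\circ z_i\quad\text{in }L^\infty(\mathcal S).$$

**Theorem 1.** If the sensors decouple, every game using them has a Nash equilibrium and satisfies $\omega(\delta)\to0$. If they do not, some one-step game has exact binned equilibria, on bins with widths tending to zero, whose NashConv stays bounded away from zero.

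*Proof.* Let $A_\delta$ average over bins of width at most $\delta$. It is self-adjoint and tends strongly to the identity on $L^1$. Therefore, for bounded sequences,

$$f^k-A_{\delta_k}f^k\rightharpoonup0\quad\text{whenever }\delta_k\to0.\tag{2}$$

Suppose the sensors decouple. By (2) and weak compactness, every $\rho\in L^1(\mathcal S)$ satisfies

$$\sup_{|f_i|\le1}\Big|\int\rho\,\Big(\prod_if_i\circ z_i-\prod_i(A_\delta f_i)\circ z_i\Big)\Big|\to0.$$

The same holds on $\mathcal S^{D+1}$. For a product weight, average one time coordinate at a time with the others frozen. Sums of product weights are dense in $L^1$.

By (1), $U^i(q)$ is thus the uniform limit of $U^i(A_\delta q)$, which is a polynomial in finitely many bin averages. So $U^i$ is jointly continuous. It is affine in each plan, and the Fan–Glicksberg fixed point theorem [18] gives an equilibrium. Averaging any deviation produces a binned deviation, so (2), compactness and continuity give $\omega(\delta)\to0$.

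Now suppose the sensors do not decouple. By telescoping, there are a bounded $\rho$, a player $j$, and functions $|h_i^k|\le1$ such that

$$h_j^k\rightharpoonup0,\qquad\mathbb E\Big[\rho\prod_ih_i^k\circ z_i\Big]\ge\kappa>0,$$

where $s$ is uniform. For $i\ne j$ we may take $h_i^k$ to be binned on sufficiently fine grids. Along a subsequence, $\mathbb E[\rho\prod_{i\ne j}h_i^k\circ z_i\mid z_j]$ has a bounded weak limit $G(z_j)$.

Give everyone actions $\pm1$. Give the players $i\ne j$ zero reward and let them play with means $h_i^k$. Set

$$r^j(s,a)=a^j\Big(\rho(s)\prod_{i\ne j}a^i-G(z_j(s))\Big).$$

If player $j$'s bins shrink slowly enough, his best binned response earns $o(1)$. Playing with mean $h_j^k$ earns at least $\kappa-o(1)$. ∎

## 5 Convergence guarantees for noiseless sensors

We first state two geometric conditions. Sections 5.2–5.4 show that they imply decoupling, by treating pairs of sensors, then one frequency scale, then all scales. Sections 5.5 and 5.6 verify the conditions. The symbol $\lesssim$ hides constants, and $L^0$ denotes measurable functions under local convergence in measure.

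### 5.1 Twisting and resonance

**Definition 2.** A point $s$ is *regular* if every sensor has full rank there and the following holds for all $i<j$. There are smooth vector fields $X,Y$ near $s$, nonzero at $s$, such that $Xz_j=0$, $Yz_i=0$, and the vectors $Y^kXz_i(s)$, $k\ge0$, span $\mathbb R^{m_i}$. The sensors *twist* if almost every point is regular.

This is a strong form of Hörmander's bracket condition. For scalar sensors it holds wherever the gradients are pairwise independent.

**Definition 3.** A *resonance at level $j$* consists of Borel maps $\xi_i:\mathbb R^{m_i}\to\mathbb R^{m_i}$, $i<j$, and a set of positive measure at each point of which the $\xi_i\circ z_i$ are not all zero and

$$\sum_{i<j}Dz_i^{\top}\,\xi_i(z_i)\in\operatorname{range}Dz_j^{\top}.\tag{3}$$

Near a regular point, choose coordinates $s=(y,x)$ with $y=z_i$ and $Y=\partial/\partial x_1$, and put $w=Xz_i$. On a small box, every unit vector $\xi$ has some $x_1$-derivative of $\xi\cdot w$, of bounded order, bounded away from zero. Van der Corput's sublevel lemma [19] states that $|h^{(k)}|\ge c$ on an interval, with $k\ge1$, implies $|\{|h|\le\epsilon\}|\lesssim(\epsilon/c)^{1/k}$. Hence, for some $\beta>0$,

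$$|\{x:|\xi\cdot w(y,x)|\le\epsilon\}|\lesssim\epsilon^\beta\quad\text{uniformly in }y\text{ and unit }\xi.\tag{4}$$

A *regular ball* $B$ is a ball about a regular point whose closure lies inside these boxes and the finitely many other charts used below.

### 5.2 Pairs of sensors

**Lemma 2.** Let $B$ be a regular ball and $i<j$. There is $\alpha>0$ with the following property. Suppose $L\ge1$, $\lambda\ge L^{2d+6}$, and $\hat u$ is supported in $\lambda\le|\xi|\le4\lambda$. Suppose $a\in C^1_c(B)$ satisfies $|a|\le1$ and $|\nabla a|\le\lambda/L^2$. Then

$$\Big|\int a\,(u\circ z_i)(v\circ z_j)\Big|\lesssim L^{-\alpha}\|u\|_2\|v\|_2.$$

The proof is in the appendix.

For a fixed $\chi\in C_c^\infty(B)$, the form $\int\chi\,(u\circ z_i)(v\circ z_j)$ is consequently **compact** on $L^2\times L^2$. Its low-frequency part is Hilbert–Schmidt, and its dyadic high-frequency parts have summable norms. Normalized indicators of small sets tend weakly to zero. So, on compact subsets of $B$,

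$$\sup_{|F|,|G|\le t}|\{z_i\in F,\ z_j\in G\}|=o(t)\quad\text{as }t\to0.\tag{5}$$

### 5.3 One frequency scale

Fix $\chi\in C_c^\infty(B)$ and write $\Lambda(u)=\int\chi\prod_iu_i\circ z_i$.

**Lemma 3.** Suppose the sensors twist and have no resonance, and that $z_1,\dots,z_{n-1}$ decouple. Let $\lambda_k\to\infty$, and let the real functions $u_i^k$ satisfy $|u_i^k|\lesssim1$ and $|\nabla u_i^k|\lesssim\lambda_k$. Suppose that, for some $i_0<n$ and $c>0$, the Fourier transform of $u^k_{i_0}$ vanishes on $|\xi|<c\lambda_k$. Then $\Lambda(u^k)\to0$.

*Proof.* We may pass to subsequences freely. By a diagonal argument and the gradient bound, assume that for all $i<n$ and all $h,h'$,

$$u_i^k(y+h/\lambda_k)\,u_i^k(y+h'/\lambda_k)\rightharpoonup R_i(y,h-h').\tag{6}$$

Only $h-h'$ matters because vanishing translations do not change weak limits. For almost every $y$, the function $R_i(y,\cdot)$ is continuous and positive definite. By Bochner's theorem it is the Fourier transform of a measure $\mu_i(y,\cdot)$, Borel in $y$ and of uniformly bounded mass.

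Take a real Schwartz function $\psi$ with $\hat\psi(0)=1$ and spectrum in $|\xi|<c$. Integrating (6) against $\psi(h)\psi(h')$ gives

$$\mu_{i_0}(y,\{0\})=0\quad\text{for almost every }y.\tag{7}$$

Use coordinates $s=(z_n,x)$ and put $W_i=\partial z_i/\partial x$. Translating $x$ by $t/\lambda_k$ fixes the last factor of $\Lambda$ and changes the weight by $o(1)$. It turns the $i$th factor into $u_i^k(z_i+W_it/\lambda_k)+o(1)$. Average over $t\in[-T,T]^{d-m_n}$ and apply Cauchy–Schwarz:

$$\limsup_k|\Lambda(u^k)|^2\lesssim\limsup_k\int_B\mathbb E_{t,t'}\prod_{i<n}u_i^k\Big(z_i+\frac{W_it}{\lambda_k}\Big)u_i^k\Big(z_i+\frac{W_it'}{\lambda_k}\Big)\,ds.$$

Freezing the matrices $W_i$ on small cubes causes an error that is small uniformly in $k$. Once they are frozen, the $i$th pair of factors is a function of $z_i$ alone. Decoupling of the first $n-1$ sensors and (6) therefore identify the limit as

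$$\int_B\int\Big|\mathbb E_t\exp\Big(\mathrm i\,t\cdot\sum_{i<n}W_i^\top\xi_i\Big)\Big|^2\prod_{i<n}\mu_i(z_i(s),d\xi_i)\,ds.$$

As $T\to\infty$, the inner integral tends to the product measure of

$$H_s=\Big\{\xi:\sum_{i<n}W_i(s)^\top\xi_i=0\Big\}.$$

We show that this measure is zero for almost every $s$.

By (4) for the pair $(i,n)$, a fixed nonzero vector is annihilated by $W_i^\top$ only on a null subset of each fiber of $z_i$. By Fubini, for almost every $s$, the measure $\mu_i\otimes\mu_i$ gives no mass to distinct pairs with the same image under $W_i^\top$. Thus the nonatomic part of $\mu_i$ has nonatomic image. Only tuples of atoms can then contribute to $H_s$.

By the Lusin–Novikov theorem [20], the atoms of $\mu_i(y,\cdot)$ lie on countably many Borel graphs. The equation defining $H_s$ is (3) at level $n$. Each tuple of graphs therefore satisfies it only where all its entries vanish, apart from a null set. By (7), the zero tuple has no mass. ∎

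### 5.4 All frequency scales

**Theorem 2.** Sensors that twist and have no resonance decouple.

*Proof.* We use induction on $n$. For one sensor the claim holds because $z_1$ pushes integrable densities to integrable densities.

Sums of smooth weights supported in regular balls are dense in $L^1(\mathcal S)$, so fix one such weight $\chi$. We may take the functions $f_i$ to be bounded by one and supported in a fixed bounded set.

Let $P_k$ be the dyadic dilates of a smooth radial Fourier cutoff, equal to one on $|\xi|\le2^k$ and zero on $|\xi|\ge2^{k+1}$. Put $\Delta_k=P_{k+1}-P_k$. For fixed $K$, the quantity $\Lambda(P_Kf)$ is continuous under weak-* convergence. It thus suffices to show that

$$\Lambda(f)-\Lambda(P_Kf)=\sum_{k\ge K}\big[\Lambda(P_{k+1}f)-\Lambda(P_kf)\big]\tag{8}$$

tends to zero uniformly in $f$.

Fix a large $M$ and write

$$P_{k+1}f_i=P_{k-M}f_i+\sum_{h=0}^M\Delta_{k-h}f_i.$$

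Call the functions $\Delta_{k-h}f_i$ *bands*. The $k$th summand of (8) expands into $O_M(1)$ terms, each containing some top band $\Delta_kf_i$. Let $M_0<M$ be a sufficiently large constant depending only on the sensors and $B$. There are three kinds of term.

*One band, or two bands of which the second has $h>M_0$.* Expand all factors as Fourier integrals. Since $Dz_i^\top$ is injective, the phase $\sum_l\xi_l\cdot z_l$ has gradient $\gtrsim2^k$. Repeated integration by parts bounds the integral over $s$ by any negative power of $2^k$. The Fourier transforms have $L^1$ norms at most polynomial in $2^k$, so the term is $O(2^{-k})$.

*Exactly two bands, with $h\le M_0$.* The number of these terms at each scale is independent of $M$. The remaining factors and $\chi$ form a bounded weight with gradient $O(2^{k-M})$. For large $k$, Lemma 2 with $L=2^{M/2}$ bounds the term by a constant times

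$$2^{-\alpha M/2}\|\Delta_kf_i\|_2\|\Delta_{k-h}f_j\|_2.$$

By Plancherel and Cauchy–Schwarz, these terms total $O(2^{-\alpha M/2})$ over all scales.

*At least three bands.* Put $e_k^2=\sum_i\sum_{h\le M}\|\Delta_{k-h}f_i\|_2^2$, so that $\sum_ke_k^2=O_M(1)$. Choose three bands in the term and fix $\epsilon>0$.

The region where one of the three is at most $\epsilon$ in absolute value contributes $O(\epsilon e_k^2)$, by Cauchy–Schwarz on the other two. On the remaining region, each of the three readings lies in a set of measure at most $e_k^2/\epsilon^2$. By (5), there is $e_*>0$ such that the whole term is $O(\epsilon e_k^2)$ whenever $e_k\le e_*$. These scales contribute $O_M(\epsilon)$ in total.

There are at most $O_M(e_*^{-2})$ other scales. Some band belongs to a player $i_0<n$, so Lemma 3 shows that the term tends to zero as $k\to\infty$, uniformly in $f$.

Letting $K\to\infty$, then $\epsilon\to0$, then $M\to\infty$ proves the claim. ∎

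### 5.5 Almost all sensors decouple

Resonances involve arbitrary Borel functions on arbitrary sets of positive measure, so counting derivatives does not exclude them. We use the following lemma, proved in the appendix.

**Lemma 4.** Let $B$ be a regular ball for $z_1,\dots,z_j$, and suppose one field $X$ serves in Definition 2 for all pairs $(i,j)$ with $i<j$. For Borel $g_i:\mathbb R^{m_i}\to\mathbb R^{m_i}$, put

$$\mathcal Lg=\sum_{i<j}(Xz_i)\cdot(g_i\circ z_i).$$

For every $E\subset B$ of positive measure, the functions $\mathcal Lg$ are not dense in $L^0(E)$.

We can now prove the main result.

**Theorem 3.** Let $1\le m_i<d$ for every $i$, and start from any bounded smooth maps $\mathcal S\to\mathbb R^{m_i}$. Fix $\eta>0$. Add to each output coordinate an independent random series $\sum_\nu t_\nu s^\nu$, where $\nu$ ranges over multi-indices and the $t_\nu$ are independent and uniform on $[-\eta/\nu!,\eta/\nu!]$.

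With probability one, the resulting sensors $z_i$ decouple. On this event, every game using them has a Nash equilibrium and satisfies $\omega(\delta)\to0$.

*Proof.* **Twisting.** Define vector fields by

$$X_ih=\det\frac{\partial(h,z_i)}{\partial(s_1,\dots,s_{m_i+1})}.$$

Then $X_iz_i=0$. A point is regular if every $X_i$ is nonzero there and $\det(X_i^kX_jz_i)_{0\le k<m_i}\ne0$ for all $i<j$. These conditions say that certain polynomials in the sensors' derivatives do not vanish.

The polynomials are not identically zero. To see this, take

$$z_j=(s_1,s_3,\dots,s_{m_j+1}),\qquad z_i=(s_2,\ s_3+s_1s_2,\ \dots,\ s_{m_i+1}+s_1^{m_i-1}s_2).$$

Then $X_jz_i=\pm(1,s_1,\dots,s_1^{m_i-1})$ and $X_is_1=1$.

At a fixed point, the random derivatives up to any finite order have a joint density. Each point is therefore almost surely regular. By Fubini, the sensors almost surely twist, with these fields.

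**No resonance.** We use induction on the level $j$, the first level being vacuous. Condition on $z_1,\dots,z_{j-1}$, which have no resonance.

Suppose $z_j$ creates a resonance, and write $\zeta$ for the left side of (3). Then $\zeta\ne0$ almost everywhere on the resonant set. Indeed, $\zeta=0$ gives (3) at level $j-1$, which forces $\xi_i\circ z_i=0$ for $i<j-1$, and then also for $i=j-1$.

Call $c\in L^0(\mathcal S;\mathbb R^{m_j})$ an *$l$-witness* for $z_j$ if its coordinate $c_l$ is not almost everywhere zero and, for some Borel maps $\xi_i$,

$$c_l\,(\zeta-Dz_j^\top c)=0\quad\text{almost everywhere}.\tag{9}$$

A resonant $z_j$ has such a witness for some $l$. Choose a regular ball $B$ in which $E=B\cap\{c_l\ne0\}$ has positive measure, and put $X=X_j$.

In a flow box, every smooth function is the $X$-derivative of a smooth function. Hence the functions $c_lXp$, for polynomials $p$ with rational coefficients, are dense in $L^0(E)$. By Lemma 4, we can choose such a $p$ with $c_lXp$ outside the closure of the range of $\mathcal L$.

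Let $\mathbf e_l$ be the $l$th unit vector. Suppose $c'$ is an $l$-witness for $z_j+tp\,\mathbf e_l$, where $t\ne0$, with maps $\xi'$. Taking the inner product of (9) with the original field $X$ gives

$$\mathcal L(\xi'/t)=c'_l\,Xp\quad\text{on }\{c'_l\ne0\}.$$

By the choice of $p$, such witnesses cannot approach $c$ in measure. There is therefore a set $\mathcal U$ in a fixed countable base of $L^0$ such that $z_j$ is the **only** point of the line $z_j+\mathbb Rp\,\mathbf e_l$ with an $l$-witness in $\mathcal U$.

For fixed $(l,p,\mathcal U)$, the sensors with this uniqueness property meet every such line at most once. Condition further on all coefficients except those of degree at most $\deg p$ in output $l$. The remaining coefficients have a joint density, so the event has probability zero. There are only countably many triples.

The events in this argument are measurable. Multiplication is continuous in $L^0$, as is composition with smooth maps of almost everywhere full rank. Having a witness or a resonance is thus a projection of a Borel condition on Polish spaces. Such sets and their differences are universally measurable [20].

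Theorems 2 and 1 complete the proof. ∎

The dimension condition cannot be dropped from the decoupling statement. If $m_i=d$, then every other reading is locally a function of $z_i$, and two players can oscillate in step.

### 5.6 An exact criterion for analytic scalar sensors

An *additive identity* is a relation $\sum_ig_i\circ z_i=0$ on a nonempty open set, where the $g_i$ are analytic functions of one variable and are not all constant. In web geometry this is called an abelian relation.

**Lemma 5.** If analytic scalar sensors have pairwise independent gradients almost everywhere and have a resonance, then they satisfy an additive identity.

The proof is in the appendix.

**Theorem 4.** Let $\mathcal S$ be connected and $d\ge2$. Nonconstant analytic scalar sensors decouple if and only if they satisfy no additive identity. Equivalently, $\omega(\delta)\to0$ for every game using them if and only if they satisfy no such identity.

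*Proof.* Given an identity, take $f_i^k=\exp(\mathrm ikg_i)$, extended by zero. The product of the $f_i^k\circ z_i$ equals one on an open set, while $f_i^k\rightharpoonup0$ for each nonconstant $g_i$. Definition 1 extends to complex functions by multilinearity, so the sensors do not decouple.

Conversely, suppose there is no identity. No two gradients are everywhere parallel, since one reading would then be locally a function of the other. By analyticity, the gradients are pairwise independent almost everywhere, so the sensors twist. Lemma 5 excludes resonance, and Theorem 2 applies. The last assertion follows from Theorem 1. ∎

## 6 Examples

**Three ranges.** Let $u,v,w$ be the squared distances from $s$ to $(0,0)$, $(1,0)$ and $(a,b)$, with $b\ne0$. In the local coordinates $(u,v)$,

$$\frac{w_u}{w_v}=\frac{(1-a)s_2-b(1-s_1)}{as_2-bs_1}.$$

An additive identity would make this ratio a function of $u$ divided by a function of $v$. Then $\partial_u\partial_v\log|w_u/w_v|$, which is rational in $s$, would vanish identically. But it has a double pole along the line where the numerator vanishes, because that line is generically transverse to both families of circles. Thus every game with three range sensors at noncollinear stations has an equilibrium, and binning is sound.

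**Four ranges.** Modulo constants, all squared ranges lie in the span of $s_1$, $s_2$ and $|s|^2$. Any four therefore satisfy an additive identity, and binning fails for some game.

**Three bearings.** In barycentric coordinates for three noncollinear stations, the bearings determine the ratios $\beta_2/\beta_3$, $\beta_3/\beta_1$ and $\beta_1/\beta_2$. The logarithms of their absolute values sum to zero, so binning again fails for some game.

In both failing cases, Theorem 3 shows that an arbitrarily small random calibration error restores soundness.

## 7 Conclusion

Absolute continuity of information is not needed for equilibrium planning with smooth physical sensors. For almost all noiseless sensors of lower dimension than the state, equilibria exist and binned particle trees converge, whatever the number of players. For analytic scalar sensors, additive identities are the only obstruction to convergence.

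The results have limits. The proof gives no rate for $\omega(\delta)$, and the trees grow exponentially with the horizon and the sensor dimensions. Transitions must have densities. For vector-valued sensors, Theorem 2 is only a sufficient condition. Finally, we show that an additive identity defeats binning, but not that it prevents equilibria from existing.

## Appendix

### Proof of Lemma 2

Cauchy–Schwarz handles bounded $L$, so assume $L$ is large. Put $r=L/\lambda$, and let $\Theta_t$ be the flow of $X$. For $|t|\le r$, substituting $\Theta_ts$ fixes $v\circ z_j$ and changes the weight, including the Jacobian, by $O(1/L)$. With $t$ uniform on $[-r,r]$, it therefore suffices to prove

$$\|\mathbb E_t\,u\circ z_i\circ\Theta_t\|_{L^2(B)}\lesssim L^{-\alpha}\|u\|_2.\tag{10}$$

Use the coordinates $(y,x)$ of (4), and put $m=m_i$ and $\ell=\lambda^{-1/2}$. Choose a Schwartz function $\psi$ with $\|\psi\|_2=1$ and spectrum in the unit ball. For $c\in\mathbb R^m$, set

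$$\psi_c(y)=\ell^{-m/2}\psi((y-c)/\ell),\qquad u_c=\psi_cu.$$

Then $\int|\psi_c(y)|^2dc=1$, and $u_c$ has spectrum in $|\xi|\ge\lambda/2$. Let $\bar c$ be the point of the closed $y$-box nearest to $c$. Taylor's formula gives

$$|z_i(\Theta_ts)-y-tw(\bar c,x)|\lesssim r^2+r|y-c|.$$

Let $u^*(y)$ be the supremum of $|u|+|\nabla u|/\lambda$ within distance $O(r)$ of $y$. Writing $u$ as its convolution with a Schwartz kernel of scale $1/\lambda$, Young's inequality gives $\|u^*\|_2\lesssim L^m\|u\|_2$. By the mean value theorem, the difference

$$\psi_c(y)\,u(z_i(\Theta_ts))-u_c(y+tw(\bar c,x))$$

has $L^2(ds\,dc)$ norm at most a constant times

$$(\lambda r^2+\lambda r\ell+r/\ell)L^m\|u\|_2\lesssim L^{-1}\|u\|_2.$$

By Plancherel in $y$, the squared norm of $\mathbb E_t\,u_c(y+tw(\bar c,x))$ is at most a constant times

$$\iint|\hat u_c(\xi)|^2\int\operatorname{sinc}^2\big(r\,\xi\cdot w(\bar c,x)\big)\,dx\,d\xi\,dc.$$

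Here $r|\xi|\ge L/2$. Splitting at $|\xi\cdot w|=L^{-1/2}|\xi|$ and using (4) bounds the inner integral by $O(L^{-\beta/2}+L^{-1})$. This proves (10). ∎

### Proof of Lemma 4

Density passes to subsets of $E$, so we may shrink $E$. First make it relatively compact in $B$. Then cycle repeatedly through $i<j$, deleting the fibers of $z_i$ on which the pushforward density of the remaining set is below $\kappa$. Each fiber is deleted at most once, so the total loss is $O(\kappa)$. For small $\kappa$, the limit set $E$ has positive measure, and each pushforward density is either zero or at least $\kappa$.

Normalize the measure on $E$ to a probability $P$, and let $\mathbb E_i$ be conditional expectation given $z_i$. Regard $\mathcal L$ as an operator into $L^2(P)$, with $\|g\|^2=\sum_i\|g_i\circ z_i\|_{L^2(P)}^2$.

**The range in $L^2$.** By (4) and the lower bound on the densities, the diagonal blocks of $\mathcal L^*\mathcal L$ are bounded below. The Dodds–Fremlin theorem [21] states that a positive operator between $L^2$ spaces dominated by a compact positive operator is compact. With Section 5.2, it shows that the off-diagonal blocks are compact, as are the operators $\mathbb E_i\mathbb E_l$ for $i\ne l$. Hence $\mathcal L$ has finite-dimensional kernel and is bounded below on the kernel's orthogonal complement.

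Its range is therefore closed. The range also has infinite codimension. To see this, take normalized indicators of shrinking balls about a density point of $E$. They tend weakly to zero. Since the fibers have positive dimension, the balls occupy a uniformly vanishing fraction of each fiber. By Cauchy–Schwarz, the images of these indicators under $\mathcal L^*$ tend to zero in norm. So $\mathcal L^*$ is not Fredholm.

**Enlarging an exceptional set.** Fix $\theta>0$, and let $F\subset E$ have small measure. Starting from empty sets, iterate

$$G_i\leftarrow\Big\{\mathbb E_i\,\mathbf 1_{F\cup\bigcup_{l\ne i}G_l}>\theta\Big\}.$$

The sets increase, and $G_i$ is $z_i$-measurable. If $P(G_l)\le\epsilon$, compactness gives $\|\mathbb E_i\mathbf 1_{G_l}\|^2=o(\epsilon)$ for $i\ne l$. By Chebyshev's inequality, the next sets then have measure at most $n\theta^{-2}(P(F)+o(\epsilon))$. So the bound $\epsilon=2n\theta^{-2}P(F)$ is preserved when $P(F)$ is small.

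In the limit, $F^*=F\cup\bigcup_iG_i$ has measure $O_\theta(P(F))$, and $\mathbb E_i\mathbf 1_{F^*}\le\theta$ off $G_i$. If each $g_i\circ z_i$ vanishes on $G_i$, it follows that

$$\|\mathbf 1_{F^*}\mathcal Lg\|\lesssim\sqrt\theta\,\|g\|.\tag{11}$$

**Contradiction.** Choose a subspace $\mathcal W$ orthogonal to the range, of dimension $1+\dim\ker\mathcal L$. Suppose the functions $\mathcal Lg$ are dense in $L^0(E)$. For each $k$, approximate an orthonormal basis of $\mathcal W$ to within $1/k$ outside a set $F_k$, where $P(F_k)\to0$. By truncation, the approximating maps $g$ can be taken bounded. Set their components to zero on the corresponding sets $G_i$. The approximations still hold off $F_k^*$.

By counting dimensions, some unit linear combination gives $h^k\in\mathcal W$ and $g^k\perp\ker\mathcal L$ with $\mathcal Lg^k=h^k+o(1)$ uniformly off $F_k^*$. By (11),

$$\|g^k\|\lesssim\|\mathcal Lg^k\|\lesssim1+\sqrt\theta\,\|g^k\|.$$

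For small fixed $\theta$, the sequence $g^k$ is thus bounded. Since $\mathcal W$ is finite-dimensional, $\|h^k\mathbf 1_{F_k^*}\|\to0$. Therefore $\langle h^k,\mathcal Lg^k\rangle\to1$, contradicting the choice of $\mathcal W$. ∎

### Proof of Lemma 5

Take a resonance at level $j$ on a set $E$. After shrinking $E$, we may assume the $\xi_i$ are bounded. Choose a density point of $E$ where the gradients are pairwise independent, and center analytic coordinates $(z_j,x)$ there. Shift and scale the sensors so that $z_i(0)=0$ and $\nu_i=\nabla z_i(0)$ is a unit vector. With $a_i=\partial z_i/\partial x$, equation (3) becomes

$$\mathcal L\xi:=\sum_{i<j}a_i\,\xi_i(z_i)=0\quad\text{on }E,\qquad a_i(0)\ne0.$$

We use one elementary fact.

**(P)** If $\sum_ia_i(0)g_i(\nu_i\cdot v)$ is a polynomial of degree at most $k\ge n$ on a convex open set, then each $g_i$ is a polynomial of degree at most $k$ on the corresponding interval.

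To prove it, differentiate in the sense of distributions once for each $l\ne i$, in a direction orthogonal to $\nu_l$ but not to $\nu_i$. Only the $i$th term survives.

Let $\mathcal R_k$ be the space of tuples $p$ of polynomials of degree at most $k$ with $\mathcal Lp=O(|s|^{k+1})$. We first show that $\mathcal R_k\ne0$ for every $k\ge n$.

**Rescaling.** Fix $\tau\in(0,1/2)$ with $|\nu_i\cdot\nu_l|<1-2\tau$ for $i\ne l$. Define

$$I=(-1+\tau,1-\tau),\qquad z_i^r(v)=z_i(rv)/r,\qquad\Omega_r=\{|v|<1:\ z_i^r(v)\in I\text{ for all }i<j\}.$$

As $r\to0$, the maps $z_i^r$ converge smoothly to $\nu_i\cdot v$, and $\Omega_r$ converges to a convex set $\Omega_0$. For small $r$, each $z_i^r$ pushes Lebesgue measure on $\Omega_r$ to a density bounded above and below on $I$. The lower bound comes from the part of the level set $\{z_i^r=y\}$ near $y\nu_i$. Each pair has a uniformly bounded joint density. These densities, also with continuous weights, converge in $L^1$ and hence in $L^2$.

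The set $F_r=\Omega_r\setminus(E/r)$ has measure tending to zero. Let $J_i\subset I$ be the set where its pushforward density under $z_i^r$ exceeds $|F_r|^{1/2}$. Then $|J_i|\le|F_r|^{1/2}$. Put $F_r^*=F_r\cup\bigcup_i\{z_i^r\in J_i\}$. Because the joint densities are bounded, $F_r^*$ has uniformly vanishing mass on the fibers $\{z_i^r=y\}$ with $y\notin J_i$.

Choose polynomials $p_{r,i}$ of degree at most $k$ that minimize the $L^2(I\setminus J_i)$ norm of

$$g_{r,i}(y)=\xi_i(ry)-p_{r,i}(ry).$$

Set $g_{r,i}=0$ on $J_i$. Then $g_{r,i}$ is orthogonal in $L^2(I)$ to all polynomials of degree at most $k$. Let $e_r=\|g_r\|_2$, and let $|p_r|$ be the norm of the coefficient vector. Write $Q_r(v)$ for the degree-$k$ Taylor polynomial of $-(\mathcal Lp_r)(rv)$. The resonance equation gives

$$H_r(v):=\sum_ia_i(rv)\,g_{r,i}(z_i^r(v))=Q_r(v)+O(r^{k+1}|p_r|)\quad\text{off }F_r^*.\tag{12}$$

On $F_r^*$, the $L^2$ norm of $H_r$ is $o(1)\,e_r$.

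**The residual is small.** We claim that $e_r\lesssim r^{k+1}|p_r|$. Otherwise, $r^{k+1}|p_r|=o(e_r)$ along a sequence. By (12) and equivalence of norms on polynomials, $Q_r/e_r$ is bounded. Pass to a subsequence on which $Q_r/e_r\to Q$ and $g_r/e_r$ converges weakly to $g$. Then

$$\sum_ia_i(0)g_i(\nu_i\cdot v)=Q(v)\quad\text{on }\Omega_0.$$

By (P) and orthogonality, $g=0$, and hence $Q=0$. Thus $\|H_r\|_2=o(e_r)$.

On the other hand, the diagonal terms of $\|H_r\|_2^2$ total at least $ce_r^2$ for some $c>0$. The cross terms are $o(e_r^2)$, because their kernels converge in $L^2(I^2)$ and $g_r/e_r$ tends weakly to zero. This contradiction proves the claim.

In particular $p_r\ne0$, since otherwise $e_r=0$ and all the $\xi_i\circ z_i$ would vanish on a part of $E$ of positive measure. By (12), $\|Q_r\|\lesssim r^{k+1}|p_r|$. So all Taylor coefficients of $\mathcal L(p_r/|p_r|)$ through order $k$ tend to zero. Any limit point of $p_r/|p_r|$ is a nonzero element of $\mathcal R_k$.

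**From polynomials to an identity.** For $k\ge n$, truncation $\mathcal R_{k+1}\to\mathcal R_k$ is injective. Indeed, an element $(c_iy^{k+1})_i$ of its kernel satisfies $\sum_ic_ia_i(0)(\nu_i\cdot v)^{k+1}=0$, and (P) gives $c=0$. The images of the spaces $\mathcal R_k$ in $\mathcal R_n$ therefore form a decreasing sequence of nonzero subspaces. A nonzero element of their intersection lifts to a formal power series solution $\tilde\xi$ of $\mathcal L\tilde\xi=0$.

Take all partial derivatives of order $n+1$ of this equation. The same injectivity lets us solve for the highest derivatives of $\tilde\xi$, with analytic coefficients. The vector $u=(\tilde\xi_i^{(l)}\circ z_i)_{i<j,\ l\le n}$ thus formally satisfies a linear system $\partial_hu=A_h(s)u$, $h=1,\dots,d$, with each $A_h$ analytic. Solving the resulting ordinary differential equation along rays from the origin gives an analytic function with Taylor series $u$. Hence $\tilde\xi$ converges.

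Let $g_i$ be a primitive of $\tilde\xi_i$. The function $\sum_{i<j}g_i\circ z_i$ has zero derivative in $x$, so it is an analytic function of $z_j$. The $g_i$ are not all constant, and this is the required identity. ∎
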